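# Finite-sample causal feature selection in time series with latent common causes and randomly perturbed memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much evidence one observational record can give that a series $X$ is a direct or indirect cause of a target $Y$ when latent common causes are unrestricted. We replace faithfulness by two assumptions on $X$. Its equation contains a linear term in its own past whose $k\ge1$ coefficients are random, with a known upper bound on their law given the rest of the system. Perturbations of $X$ fade at a known geometric rate. Everything else may be nonlinear, non-stationary and chosen by an adversary.

We construct a p-value for the hypothesis that $X$ does not cause $Y$. It is valid for every record length $T$, up to a term for the unobserved past that is exponentially small when $E|X_t|$ is bounded. If the bound on the law has a bounded density, the p-value is $O_P(T^{-k/2})$ for almost every stable linear Gaussian system in which $X$ causes $Y$. Such systems may have any finite number of latent series, latent memory, multiple lags and feedback. The p-value still tends to zero when arbitrary bounded terms are added to them. Provided plain autoregressions are admissible under the null, no valid p-value decays faster, and a valid and consistent one exists if and only if the bound has no atoms. The test is not computationally efficient and its constants are not explicit.

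## 1 INTRODUCTION

Anyone who selects the causes of a target series from a pool of candidates needs to know how often the selection will be wrong. Tests of Granger non-causality can be calibrated (Granger, 1969; Shi and Shah, 2026), but a hidden driver can make their null hypothesis false without any causal influence.

Mastakouri, Schölkopf and Janzing (2021) observed that the dependence of a candidate on its own past can expose such drivers. Their method, SyPI, runs two conditional independence tests per candidate. Its soundness rests on faithfulness. Its completeness is limited to direct, unconfounded causes of a sink target, with single-lag dependencies and memoryless latent parents of the target. Their simulations show very few false positives, but no bound on the error probability is known. Methods for the whole graph also rely on faithfulness (Entner and Hoyer, 2010; Malinsky and Spirtes, 2018; Gerhardus and Runge, 2020).

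There is a basic obstacle to such a bound. Faithfulness alone does not permit uniformly consistent tests of causation (Robins et al., 2003). Strong faithfulness does (Zhang and Spirtes, 2003), but it can fail on most of the parameter space (Uhler et al., 2013). The argument that unfaithful parameters have measure zero therefore gives no error rate at a given sample size.

Here we show that the memory of the candidate can supply this error rate. Fix all other mechanisms and all noise values, in a system where $X$ does not cause $Y$ and perturbations of $X$ fade. Apart from the term for the unobserved past, our test errs for at most a fraction $\alpha$ of the values of the memory coefficient of $X$. One coefficient is enough, and the number and nature of the latent series do not enter the bound. The same test finds every cause in almost every linear Gaussian system, including confounded and multi-lag causes. We also determine the best possible rate. With one coefficient of bounded density, level $\alpha$ requires a record of length of order $\alpha^{-2}$, and this length suffices. Section 4 compares these results with related work.

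## 2 THEORY AND METHODS

We consider one real-valued candidate $X$ and a real-valued target $Y$. All other series, observed or not, are treated as latent.

**Terminology and notation:**

- **T1** $X$ is a *cause* of $Y$ if the full time graph has a directed path from some $X_s$ to some $Y_t$. The hypothesis $H_0$ states that there is no such path.
- **T2** The *record* consists of $X_{-T-k},\dots,X_T$ and $Y_1,\dots,Y_T$. The values of $X$ before time $1$ serve as a burn-in.
- **T3** $L$ is the lag operator. For $\theta\in\mathbb R^k$ we write $\theta(L)=\theta_1L+\dots+\theta_kL^k$, and $|\theta|$ is the Euclidean norm.
- **T4** The *environment* is everything except the coefficients $\theta$ in (1) below. It comprises all other mechanisms, noise variables and initial values, and the values of all non-descendants of $X$. Under $H_0$ it contains the path of $Y$.
- **T5** A *kick* is a sequence $u$ added to the right side of (1). For a fixed environment, $X^{\theta,u}$ is the resulting path of $X$, and $X^\theta=X^{\theta,0}$.
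- **T6** A *linear Gaussian system* is given by a stationary acyclic full time graph $G$ with finitely many series and lags, and a vector $\omega$ of edge coefficients and positive noise variances. Its equations are $A(L)V_t=N_t$, with independent centered Gaussian noises. The open set $\Omega_G$ consists of those $\omega$ with $\det A(z)\ne0$ for $|z|\le1$, and we take the stationary solution.
- **T7** $G$ is *causal* if it contains the edges $X_{t-h}\to X_t$ for $1\le h\le k$ and $X$ is a cause of $Y$ in it. Nothing else is required of $G$.

**Assumptions** (needed only under $H_0$). We are given constants $K>0$ and $0<\rho<1$, and a finite measure $\pi$ on $\mathbb R^k$ with compact support $\Theta$ and $\pi(\Theta)\ge1$.

- **A1 (Memory term.)** From some time $t_0\le-T$ on,
$$X_t=\theta(L)X_t+f_t(\mathrm{pa}(X_t),N^X_t).\tag{1}$$
The parents may include the past of $X$ and of its descendants. For every $\theta\in\Theta$ and every kick, the structural equations have a unique, measurable solution. If $t_0=-\infty$, only solutions and kicks of at most polynomial growth into the past are considered.
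- **A2 (Forgetting.)** For every environment, every $\theta\in\Theta$, every kick $u$ and every $t\ge t_0$,
$$|X_t^{\theta,u}-X_t^\theta-u_t|\le K\sum_{t_0\le s<t}\rho^{t-s}|u_s|.$$
- **A3 (Random memory.)** The conditional law of $\theta$ given the environment is at most $\pi$.

The main example of A3 is $k=1$ with $\theta$ uniform on an interval and independent of the environment. The interval may be short, so (1) also describes an arbitrary system satisfying A2 in which one coefficient has been slightly perturbed. We measure the spread of $\pi$ by its concentration function
$$Q(r)=\sup_{\vartheta\in\mathbb R^k}\pi\{\theta:|\theta-\vartheta|\le r\}.$$
By covering balls with smaller balls, $Q(cr)\le C_cQ(r)$ for each $c\ge1$. Moreover, $Q(r)\to0$ as $r\to0$ exactly when $\pi$ has no atoms. If $\pi$ has a bounded density, then $Q(r)\asymp r^k$.

The unobserved past enters through the event
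$$\mathcal A_T=\Big\{K\sum_{t_0\le s<-T}\rho^{-s}\,|(X_{s-1},\dots,X_{s-k})|\le1\Big\}.$$
It is certain if $t_0=-T$. If $\sup_tE|X_t|<\infty$, Markov's inequality gives $P(\mathcal A_T^c)=O(\rho^T)$.

We prove three theorems. **Theorem 1** gives validity under A1–A3. **Theorem 2** gives the rate $Q(T^{-1/2})$ for almost every causal linear Gaussian system. **Theorem 3** shows that this rate cannot be improved.

**Intuition for the test:** Under $H_0$, another value $\theta+\delta$ would have produced the same $Y$ and a different $X$. We cannot compute that path, but A2 confines it to a box that we can compute. Suppose the record fits a causal model well, while no path in the box fits equally well unless $\delta$ is tiny. Then $H_0$ can hold only if $\theta$ fell into a tiny set, which is improbable by A3.

The difficulty lies in the power. The boxes are wide, and an adversary may choose any point in them, even as a function of $Y$ and of the future. We overcome this by looking at large excursions, which exponential moments select. On that scale, a choice that preserves the fit must act on $X$ like a strictly causal linear filter. An algebraic argument then shows that a generic causal model cannot absorb such a filter while $Y$ stays fixed.

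**Construction.** For a record $x$ of $X$ and $\delta\in\mathbb R^k$, put $u=\delta(L)x$ and
$$\mathcal N_\delta(x)=\Big\{x'\in\mathbb R^T:\ |x'_t-x_t-u_t|\le|\delta|+K\sum_{-T\le s<t}\rho^{t-s}|u_s|\ \text{ for }1\le t\le T\Big\}.$$

Let $\xi_1,\xi_2,\dots$ enumerate the nonzero pairs $\xi=(a,b)$ of finitely supported rational sequences. In a linear Gaussian system put
$$Z^\xi=\sum_s(a_sX_s+b_sY_s),\qquad q_\omega(\xi)=\tfrac12\operatorname{Var}Z^\xi.$$
For $R\ge1$ we estimate $q_\omega(\xi)$ by
$$\hat q_R(\xi;x,y)=R^{-2}\log\operatorname*{avg}_t\,\exp\Big(R\sum_s(a_sx_{t+s}+b_sy_{t+s})\Big).$$
The average runs over those $t$ for which all indices used lie in $\{1,\dots,T\}$. If there is none, set $\hat q_R=0$.

Fix a sequence $1\le R_n\uparrow\infty$, chosen so that $n^2Q(1/R_n)\to0$ if $\pi$ has no atoms. For a bounded density, $R_n=2^n$ will do. For $r>0$, fix a partition of $\Theta$ into finitely many Borel cells of diameter at most $r$, and let $\nu(r)$ be their number. Finally, enumerate by $m=1,2,\dots$ all tuples $(G,B,J,r)$ in which $G$ is causal, $B\subset\Omega_G$ is a closed box with rational corners, and $J$ and $1/r$ are positive integers.

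> **Algorithm 1.** *Input:* the record $(x,y)$ and $k,K,\rho,\pi$. *Output:* $p_T$.
>
> For every $m$, with tuple $(G,B,J,r)$, and every $n\ge1$:
> 1. Define the score $\Psi(x',y)=\min_{\omega\in B}\max_{j\le J}|\hat q_{R_n}(\xi_j;x',y)-q_\omega(\xi_j)|$.
> 2. Let $\Delta=\{\delta:|\delta|\le r\text{ and }\Psi(x',y)\le\Psi(x,y)\text{ for some }x'\in\mathcal N_\delta(x)\}$.
> 3. Put $p_{m,n}=\nu(r)\sup_{\vartheta\in\Theta}\pi(\vartheta+\Delta)$.
>
> Return $p_T=\min\{1,\ \inf_{m,n}m(m+1)\,n(n+1)\,p_{m,n}\}$.

The relation $\delta\in\Delta$ is closed jointly in $(x,y,\delta)$. Hence $p_{m,n}$ is upper semicontinuous in the record, and $p_T$ is measurable.

**Theorem 1.** *[Finite-sample validity]* *Assume $H_0$, A1 and A2. For every $T$, every $\alpha\in(0,1)$ and every environment,*
$$\pi\{\theta\in\Theta:\ p_T\le\alpha\text{ and }\mathcal A_T\text{ holds}\}\le\alpha.$$
*If A3 also holds, then $P(p_T\le\alpha)\le\alpha+P(\mathcal A_T^c)$.*

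*Proof.* Fix the environment, and with it the path $y$ of the target. Let $\theta,\theta'\in\Theta$, $\delta=\theta'-\theta$ and $u=\delta(L)X^\theta$. The solution for $\theta$ also solves the equations for $\theta'$ with the kick $-u$. Thus $X^\theta=X^{\theta',-u}$, and A2 gives
$$|X^{\theta'}_t-X^\theta_t-u_t|\le K\sum_{t_0\le s<t}\rho^{t-s}|u_s|.$$
If $X^\theta$ satisfies $\mathcal A_T$ and $t\ge1$, the terms with $s<-T$ contribute at most $|\delta|$. Therefore
$$(X^{\theta'}_1,\dots,X^{\theta'}_T)\in\mathcal N_{\theta'-\theta}(X^\theta).\tag{2}$$

Fix $m,n$ and a cell $\mathcal C$. For $\theta\in\mathcal C$ define
$$\operatorname{rank}(\theta)=\pi\{\theta'\in\mathcal C:\Psi(X^{\theta'},y)\le\Psi(X^\theta,y)\}.$$
For any $\beta$, the set $\{\operatorname{rank}\le\beta\}$ is an increasing union of sublevel sets of $\theta\mapsto\Psi(X^\theta,y)$, each of measure at most $\beta$. So it has measure at most $\beta$.

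By (2), on $\mathcal A_T$ the set that defines $\operatorname{rank}(\theta)$ lies in $\theta+\Delta$. Hence $p_{m,n}\ge\nu(r)\operatorname{rank}(\theta)$. Summing over the $\nu(r)$ cells gives $\pi\{p_{m,n}\le\beta,\ \mathcal A_T\}\le\beta$.

If $p_T\le\alpha<\alpha'$, then $p_{m,n}\le\alpha'/(m(m+1)n(n+1))$ for some $m,n$. These thresholds sum to $\alpha'$. Letting $\alpha'\downarrow\alpha$ proves the first claim. The second follows by integrating over the environment. ∎

**Theorem 2.** *[Power against almost every linear Gaussian system]* *Let $G$ be causal. For all $\omega\in\Omega_G$ outside a Lebesgue null set, the following hold for the system $(G,\omega)$.*

*(a) $p_T=O_P\big(Q(T^{-1/2})\big)$. In particular, $p_T=O_P(T^{-k/2})$ if $\pi$ has a bounded density.*

*(b) Suppose $\pi$ has no atoms, and the test is applied to series $\tilde X,\tilde Y$ with $|\tilde X_t-X_t|\le\beta$ and $|\tilde Y_t-Y_t|\le\beta$ for all $t$, for some unknown constant $\beta$. Then $p_T\to0$ in probability.*

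The test does not know $G$. Part (b) applies whenever uniformly bounded terms are added to the structural equations, because the stable filter $A(L)^{-1}$ maps bounded inputs to bounded outputs. These terms may be nonlinear, time-dependent or driven by further hidden series.

The proof uses three lemmas, which are proved in the Appendix. Let $S$ be the spectral density matrix of $(X,Y)$, as a rational function of $z$, and put
$$I=S_{XY}S_{YX}/S_{XX}.$$
A dot denotes the derivative at $\omega$ in a direction $\dot\omega$.

**Lemma 1.** *Let $G$ be causal. For all $\omega\in\Omega_G$ outside a proper algebraic set, $S_{XY}\not\equiv0$ and the following holds. If $\dot S_{YY}\equiv0$ and $\dot I\equiv0$, then $\dot S_{XX}/S_{XX}$ is constant in $z$.*

For $\xi=(a,b)$ let $x^\xi_t=\operatorname{Cov}(X_t,Z^\xi)$. For a unit vector $e\in\mathbb R^k$ put
$$\ell_e(\xi)=\sum_ta_t\,(e(L)x^\xi)_t,\qquad\kappa_e(\xi)=K\sum_t|a_t|\sum_{s<t}\rho^{t-s}\,|(e(L)x^\xi)_s|.$$
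The next lemma says that no motion inside the model imitates a change of memory.

**Lemma 2.** *If $\omega$ is as in Lemma 1, there are $J$ and $c_0>0$ such that, for every unit vector $e$ and every $\dot\omega$,*
$$\max_{j\le J}\big(|\dot q(\xi_j)-\ell_e(\xi_j)|-\kappa_e(\xi_j)\big)\ge c_0.$$

**Lemma 3.** *Fix $\omega\in\Omega_G$ and $J$. There is a constant $C$, independent of $R$, such that for each fixed $R\ge1$ the following holds with probability tending to one. For all unit $e$, all $0<\epsilon\le1$, all $x'\in\mathcal N_{\epsilon e}(X)$ and all $j\le J$,*
$$\big|\hat q_R(\xi_j;x',Y)-\hat q_R(\xi_j;X,Y)-\epsilon\,\ell_e(\xi_j)\big|\le\epsilon\,\kappa_e(\xi_j)+C(\epsilon/R+\epsilon^2).$$
*Moreover, $E_T:=\max_{j\le J}|\hat q_R(\xi_j;X,Y)-q_\omega(\xi_j)|=O_P(T^{-1/2})$ for each fixed $R$.*

*Proof of Theorem 2.* For each $J$, the map $\Phi_J(\omega)=(q_\omega(\xi_j))_{j\le J}$ is real analytic on $\Omega_G$. Its differential therefore has locally constant rank outside a null set. Discard these countably many null sets and the exceptional set of Lemma 1. Fix a remaining $\omega$, and take $J$ and $c_0$ from Lemma 2. Below, constants do not depend on $R$ or $T$, and vectors in $\mathbb R^J$ carry the maximum norm.

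By the constant rank theorem, a small rational box $B\ni\omega$ is mapped into a smooth manifold whose tangent space at $\Phi_J(\omega)$ is $\mathcal T=\{(\dot q(\xi_j))_{j\le J}:\dot\omega\}$. Hence every $v\in\Phi_J(B)-\Phi_J(\omega)$ satisfies
$$\operatorname{dist}(v,\mathcal T)\le C\|v\|^2.\tag{3}$$

Let $\Psi$ be the score for $G,B,J$ and $R=R_n$. Work on the event of Lemma 3, intersected with $\{E_T\le1\}$. Suppose that $x'\in\mathcal N_{\epsilon e}(X)$, with $0<\epsilon\le1$, has $\Psi(x',Y)\le\eta\le1$. Let $\omega'\in B$ attain this score and put $v=\Phi_J(\omega')-\Phi_J(\omega)$. Lemma 3 gives, for all $j\le J$,
$$|v_j-\epsilon\,\ell_e(\xi_j)|\le\epsilon\,\kappa_e(\xi_j)+C(\epsilon/R+\epsilon^2)+\eta+E_T.$$
In particular $\|v\|\le C(\epsilon+\eta+E_T)$. By (3), $v$ lies within $C(\epsilon^2+\eta+E_T)$ of a vector $\epsilon(\dot q(\xi_j))_j$. Lemma 2 now yields
$$c_0\,\epsilon\le C(\epsilon/R+\epsilon^2+\eta+E_T).$$
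Choose $R_*$ and the reciprocal $r$ of an integer with $C(1/R_*+r)\le c_0/2$. For $R\ge R_*$ we have shown that
$$|\delta|\le r,\quad x'\in\mathcal N_\delta(X),\quad\Psi(x',Y)\le\eta\le1\quad\Longrightarrow\quad|\delta|\le C(\eta+E_T).\tag{4}$$
Let $m$ be the index of $(G,B,J,r)$.

(a) Fix $n$ with $R_n\ge R_*$. Since $\omega\in B$, we have $\Psi(X,Y)\le E_T$. By (4) with $\eta=E_T$, the set $\Delta$ lies in a ball of radius $CE_T$. Thus, with probability tending to one,
$$p_T\le m(m+1)\,n(n+1)\,\nu(r)\,Q(CE_T).$$
The claim follows from $E_T=O_P(T^{-1/2})$ and $Q(cr)\le C_cQ(r)$.

(b) For $|\delta|\le1$, the centers and half-widths of the boxes $\mathcal N_\delta(\tilde X)$ and $\mathcal N_\delta(X)$ differ by at most $C\beta$ in each coordinate. So each point of the first box lies within $C\beta$ of a point of the second. Changing all data by at most $C\beta$ changes $\Psi$ by at most $C'\beta/R$.

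Consequently, if $\delta$ belongs to the set $\Delta$ computed from $(\tilde X,\tilde Y)$, then some $x'\in\mathcal N_\delta(X)$ has $\Psi(x',Y)\le E_T+C\beta/R_n$. Fix a large $n$. With probability tending to one we have $E_T\le1/R_n$, and (4) places $\Delta$ in a ball of radius $C(1+\beta)/R_n$. Then $p_T\le C_\beta\,n(n+1)\,Q(1/R_n)$, with $C_\beta$ independent of $n$. This bound tends to zero as $n\to\infty$. ∎

For the converse we need the null class to contain ordinary autoregressions. We say that *plain autoregressions are admissible* if, for every $\theta\in\Theta$ and $h\ge1$, the coefficient of $z^h$ in $1/(1-\theta(z))$ has modulus at most $K\rho^h$. For $k=1$ it suffices that $K\ge1$ and $\Theta\subset[-\rho,\rho]$.

**Theorem 3.** *[No valid test is faster]* *Suppose plain autoregressions are admissible. Let $\tilde p_T$ be any statistic of the record that satisfies $P(\tilde p_T\le\alpha)\le\alpha$ for all $\alpha$, in all systems obeying $H_0$ and A1–A3 with $t_0=-T$. Then for every causal $G$ and every $\omega\in\Omega_G$ there is a constant $C$ such that, for all $T$ and $\alpha$,*
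$$P_\omega(\tilde p_T\le\alpha)\le C\sqrt{\alpha/Q(T^{-1/2})}.$$
*It is enough that $\tilde p_T$ be valid in those null systems that are linear and Gaussian given $\theta$.*

*Proof.* Let $\epsilon_0>0$ be a small constant, fixed below. By the definition of $Q$ and the bound $Q(cr)\le C_cQ(r)$, there is $\theta^0\in\Theta$ such that the ball $\mathcal B$ of radius $\epsilon_0T^{-1/2}$ around $\theta^0$ has $\pi(\mathcal B)\ge cQ(T^{-1/2})$, where $c>0$ does not depend on $T$.

We build a null system. It contains a hidden copy of the system $(G,\omega)$, with series $X^0$ and $Y^0$. Draw $\theta$ independently from $\pi/\pi(\Theta)$. Set $Y=Y^0$, set $X_t=X^0_t$ for $t<-T$, and let
$$X_t=\theta(L)X_t+(1-\theta^0(L))X^0_t\qquad(t\ge-T).$$
Then $H_0$ and A1–A3 hold. Let $P^\theta$ be the law of the record given $\theta$, so that $P^{\theta^0}=P_\omega$.

The difference $X-X^0$ is obtained by applying $(1-\theta(L))^{-1}$ to the sequence $(\theta-\theta^0)(L)X^0$, set to zero before time $-T$. So the record equals $(\mathrm{Id}+M)w$, where $w$ is the record of $(X^0,Y^0)$ and $\|M\|_{\rm op}\le C|\theta-\theta^0|$. The covariance matrix of $w$ has eigenvalues bounded above and below uniformly in $T$, because $S$ is continuous and positive definite on the unit circle.

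Hence, for $\theta\in\mathcal B$ and small $\epsilon_0$, the eigenvalues $\lambda_i$ of the covariance of $P_\omega$ relative to that of $P^\theta$ satisfy $|1-\lambda_i|\le\frac12T^{-1/2}$. There are $3T+k+1$ of them, so
$$\int\Big(\frac{dP_\omega}{dP^\theta}\Big)^2dP^\theta=\prod_i\big(1-(1-\lambda_i)^2\big)^{-1/2}\le C.$$
By Cauchy–Schwarz, $P_\omega(\tilde p_T\le\alpha)^2\le CP^\theta(\tilde p_T\le\alpha)$ for $\theta\in\mathcal B$. Integrating over $\mathcal B$ and using validity gives
$$\pi(\mathcal B)\,P_\omega(\tilde p_T\le\alpha)^2\le C\,\pi(\Theta)\,\alpha.\qquad∎$$

**Corollary 1.** *[Necessary and sufficient condition]* *Suppose plain autoregressions are admissible. There is a p-value that is valid in the sense of Theorem 1, and tends to zero in probability for almost every causal linear Gaussian system, if and only if $\pi$ has no atoms. If $\pi$ has a bounded density, then for almost every such system the record length needed for power $1/2$ at level $\alpha$ is of order $\alpha^{-2/k}$ as $\alpha\to0$.*

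*Proof.* Combine Theorems 1, 2(a) and 3. If $\pi$ has an atom, $Q$ is bounded below, and Theorem 3 bounds the power by $C\sqrt\alpha$ for all $T$. ∎

**Corollary 2.** *[Feature selection]* *Among $d$ candidates, select those with $p_T\le\alpha/d$.*

*(i) Suppose every non-cause satisfies A1–A3, with the coefficients of the other candidates counted in its environment. Then the probability of selecting any non-cause is at most $\alpha$ plus the sum of their terms $P(\mathcal A_T^c)$.*

*(ii) Suppose $\pi$ has no atoms. In almost every linear Gaussian system in which each candidate has its $k$ self-edges, all causes are selected with probability tending to one.*

*Proof.* Apply Theorems 1 and 2(a) to each candidate and take a union bound. ∎

## 3 EXAMPLES

### 3.1 Systems covered by the error bound

Let $U$ be any process, of any dimension, that is not affected by $X$. Let
$$X_t=\theta X_{t-1}+f_t(X_{t-1},U_{\le t},N^X_t),\qquad Y_t=g_t(Y_{<t},U_{\le t},N^Y_t).$$
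Suppose $f_t$ is $0.2$-Lipschitz in its first argument, and $\theta$ is uniform on $[0.5,0.7]$ and independent of the rest. The effect $d_t$ of a kick satisfies $|d_t-u_t|\le0.9\,|d_{t-1}|$, so A2 holds with $K=1$ and $\rho=0.9$. Theorem 1 applies to every choice of $U$, $f_t$ and $g_t$, including choices designed to imitate a causal effect.

### 3.2 A cause that SyPI cannot report

Consider
$$U_t=\gamma U_{t-1}+N^U_t,\qquad X_t=\theta X_{t-1}+c_1U_{t-1}+N^X_t,$$
$$Y_t=\phi Y_{t-1}+b_1X_{t-1}+b_2X_{t-2}+c_2U_{t-1}+N^Y_t,$$
with $U$ hidden. Every $X_s$ is joined to every $Y_t$ by a collider-free path whose inner nodes belong to $U$. No observed conditioning set blocks it. Under faithfulness, the independence that SyPI requires therefore always fails. With $k=1$ and a bounded density, Theorem 2 gives $p_T=O_P(T^{-1/2})$ for almost all stable parameters.

### 3.3 Forgetting cannot be dropped

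Let $k=1$ and $t_0<-T-1$, and let $(X^0,Y^0)$ be a hidden process with any prescribed law. Take $Y=Y^0$, $X_{t_0-1}=1$ and $f_{t_0}=0$, so that $X_{t_0}=\theta$. For $t>t_0$ put $f_t=X^0_t-X_{t_0}X_{t-1}$. This feedback reads off $\theta$ and cancels it forever, and the record equals that of $(X^0,Y^0)$. The system satisfies $H_0$, A1 and A3. Without A2, therefore, no valid test has power above its level against any alternative.

## 4 DISCUSSION

**The strength of observational evidence:** An experiment that randomizes $X$ at every step typically yields exponentially small p-values. Under A1–A3, nature randomizes only $k$ numbers, and only once. A record resolves them to accuracy $T^{-1/2}$, and Theorem 3 shows that the evidence is limited to the probability of a coincidence of that size. The lower bound uses only linear Gaussian nulls, while Theorem 1 covers nonlinear ones. So protection against nonlinear confounding and feedback costs nothing in the rate.

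**Limitations:** The bounds $K$, $\rho$ and $\pi$ must be supplied by the user. The guarantee averages over $\theta$, and does not hold for each fixed value of it. We prove power only for almost every linear Gaussian system and its bounded modifications. Causes that act solely through nonlinear terms are not covered, and direct causes are not separated from indirect ones.

The constants in Theorem 2 depend on the system and may be very large, since the proof uses rare excursions and the test pays for a search over models. We report no experiments. Theorem 1 remains true for any continuous score, any superset of $\Delta$ and any finite sublist of models fixed in advance. This leaves room for practical versions.

**Comparison with related work:** The idea of using a candidate's own past against hidden confounding comes from Mastakouri et al. (2021). The recent CEDAR method (Fesanghary, 2026) uses a similar pair of tests and also argues from faithfulness.

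Geiger et al. (2015) identify autoregressive coefficients, exactly or up to finitely many possibilities, when there are at most as many hidden series as observed ones. Reiter et al. (2024) and Hochsprung et al. (2025) give generic identification criteria in linear models, and identify effects from knowledge of the graph. These results do not bound the probability of a false causal claim in finite samples. That a series inherits the autoregressive roots of its inputs is a classical theme (Zellner and Palm, 1974), related to structural controllability and observability (Lin, 1974). One case in the proof of Lemma 1 is of this kind.

For independent samples, Cornia and Mooij (2014) showed that an undetected weak dependence can cause arbitrarily large errors in a three-variable pattern like that of SyPI. Silva and Evans (2016) respond with user-specified bounds on path cancellation, and Bucur et al. (2017) with a prior on all parameters of a linear model. We randomize as little as one coefficient and treat everything else in the worst case, in the spirit of smoothed analysis (Spielman and Teng, 2004).

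Assumption A3 is a quantitative form of the independence of mechanisms (Janzing and Schölkopf, 2010). Comparing data with randomly transformed mechanisms was proposed by Zscheischler et al. (2011) and developed by Besserve et al. (2018), and Shajarisales et al. (2015) apply the independence principle to linear filters. The rank argument in Theorem 1 is Fisher's (1935), with a worst case over unknowns as in sensitivity analysis (Rosenbaum, 2002). To our knowledge, what is new here is validity over all null systems satisfying A1–A3, power in spite of that class, and the matching lower bound.

**Conclusion:** When a candidate has random memory and forgets perturbations at a known rate, its causal influence on a target can be tested at finite sample sizes, whatever the latent common causes are. For almost every linear Gaussian system, the best attainable p-value has the order of the concentration function of that memory at scale $T^{-1/2}$, provided plain autoregressions are admissible. An efficient test with this guarantee, and power against purely nonlinear effects, remain open.

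## APPENDIX: PROOFS OF THE LEMMAS

### Proof of Lemma 1

Treat the entries of $\omega$ as indeterminates, and let $\sigma_w$ be the noise variance of series $w$. An edge from $u$ to $v$ with lag $h$ and coefficient $c$ contributes $-cz^h$ to $A_{vu}(z)$, and $A=\mathrm{Id}$ when all coefficients vanish. Put $H=A^{-1}$ and $\bar f(z)=f(1/z)$. Then
$$S_{uv}=\sum_w\sigma_wH_{uw}\bar H_{vw}.$$
The coefficient of $\sigma_X$ in $S_{XY}$ is $H_{XX}\bar H_{YX}$. It is nonzero because $H_{YX}$ is the sum of the monomials of the directed walks from $X$ to $Y$. Hence $I\ne0$.

We work in the unique factorization domain $\mathbb R[\omega][z,z^{-1}]$. Call a prime $\mathfrak p$ *relevant* if it is not a unit multiple of an element of $\mathbb R[\omega]$. Write $\operatorname{ord}$ for the order of vanishing along $\mathfrak p$.

*Claim.* If $\mathfrak p$ is relevant and $\operatorname{ord}S_{XX}\ne0$, then $\operatorname{ord}I\ne0$ or $\operatorname{ord}S_{YY}\ne0$.

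*Case 1: $\mathfrak p$ involves a variance.* The Laurent polynomial $\det A\cdot\overline{\det A}\cdot S_{XX}$ is homogeneous of degree one in the variances, and $\det A$ does not involve them. So $\mathfrak p$ is its only prime factor involving a variance, and $\operatorname{ord}S_{XX}=1$. This polynomial is invariant under the bar, so $\bar{\mathfrak p}$ is an associate of $\mathfrak p$. Since $S_{YX}=\bar S_{XY}$, we get
$$\operatorname{ord}I=2\operatorname{ord}S_{XY}-1\ne0.$$

*Case 2: $\mathfrak p$ involves no variance.* Then $\operatorname{ord}S_{uu}=\min_w\operatorname{ord}(H_{uw}\bar H_{uw})$ for every series $u$.

Give each coefficient of lag $h$ the degree $-h$. The minors of $A$ are homogeneous when $z$ has degree $1$, and the minors of $\bar A$ are homogeneous when $z$ has degree $-1$. Factors of homogeneous elements are homogeneous. A prime that is homogeneous for both gradings contains only one power of $z$, so it is not relevant. Thus $\mathfrak p$ cannot divide both a nonzero minor of $A$ and a nonzero minor of $\bar A$.

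As $\bar S_{uu}=S_{uu}$, we may replace $\mathfrak p$ by $\bar{\mathfrak p}$ and assume that it divides no nonzero minor of $\bar A$. Then
$$\operatorname{ord}S_{uu}=o_u:=\min_w\operatorname{ord}H_{uw}.$$
The identity $HA=\mathrm{Id}$ gives $o_u\le0$. Hence $o_X<0$, and $\mathfrak p$ divides $\det A$.

Let $u\to v$ be an edge between distinct series, with lag $h$ and coefficient $c$, and suppose $o_u<0$. We show that $o_v<0$. We have $H_{vv}=\det A_{-v}/\det A$, where $A_{-v}$ omits row and column $v$. The numerator equals $1$ when all coefficients vanish, so each of its prime factors involves a coefficient. It has degree at most one in each coefficient, so it is squarefree. Therefore $\operatorname{ord}H_{vv}\le0$.

Choose $w$ with $\operatorname{ord}H_{uw}<0$. Then
$$\partial H_{vw}/\partial c=z^hH_{vv}H_{uw}$$
has negative order. Differentiation preserves the ring of fractions whose denominators are prime to $\mathfrak p$. So $\operatorname{ord}H_{vw}<0$, and $o_v<0$. Following a directed path from $X$ to $Y$ gives $o_Y<0$. This proves the claim.

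By Gauss's lemma, the relevant primes correspond to the monic irreducible polynomials over $\mathbb R(\omega)$ other than $z$. Write each of $S_{XX}$, $S_{YY}$ and $I$ in the form
$$\gamma(\omega)\,z^{n_0}\prod_iP_i(z)^{n_i},$$
using one finite list of distinct such polynomials $P_i$. Exclude those $\omega$ at which a coefficient of these expressions is undefined, one of the three factors $\gamma$ vanishes, or two of the $P_i$ have a common root. They lie in a proper algebraic set. At all other $\omega$ we have $S_{XY}\not\equiv0$, and each logarithmic derivative has the form
$$\dot\gamma/\gamma+\sum_in_i\dot P_i/P_i,\qquad\deg\dot P_i<\deg P_i.$$
If it vanishes identically, uniqueness of partial fractions gives $\dot P_i=0$ whenever $n_i\ne0$. So $\dot S_{YY}=\dot I=0$ forces $\dot P_i=0$ for all $P_i$ that occur in $S_{YY}$ or $I$. By the claim, these include all $P_i$ that occur in $S_{XX}$. Hence $\dot S_{XX}/S_{XX}$ is constant. ∎

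### Proof of Lemma 2

We first show that there are no unit vector $e$ and direction $\dot\omega$ with
$$|\dot q(\xi_j)-\ell_e(\xi_j)|\le\kappa_e(\xi_j)\qquad\text{for all }j.\tag{5}$$

Suppose they exist. Identify a sequence $a$ with the function $\hat a(z)=\sum_ta_tz^t$ on the unit circle, and integrate with respect to normalized arc length. Then
$$\dot q(\xi)=\tfrac12\int\hat\xi^{*}\dot S\,\hat\xi,\qquad\widehat{x^\xi}=S_{XX}\hat a+S_{XY}\hat b.$$
All terms in (5) are continuous on $\ell^2\times\ell^2$. So (5) holds for all square-summable real pairs $\xi=(a,b)$. By Young's inequality it implies
$$|\dot q(\xi)|\le C\|a\|_2\,\|x^\xi\|_2.$$

Fix a non-real point $z$ of the circle and $\zeta=(\zeta_1,\zeta_2)\in\mathbb C^2$. Let $\hat\xi$ equal $\zeta$ on a short arc around $z$, equal the complex conjugate of $\zeta$ on the mirror arc, and vanish elsewhere. This defines a real $\xi$. Shrinking the arc gives
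$$|\zeta^*\dot S(z)\zeta|\le C\,|\zeta_1|\,|\chi|,\qquad\chi=S_{XX}(z)\zeta_1+S_{XY}(z)\zeta_2.$$
Except at finitely many $z$ we have $S_{XY}(z)\ne0$, and then $(\zeta_1,\chi)$ are linear coordinates on $\mathbb C^2$. A Hermitian form that vanishes on both coordinate axes equals $2\operatorname{Re}(\zeta_1^*\,g(z)\,\chi)$ for some number $g(z)$, and here $|g(z)|\le C$. Comparing coefficients yields
$$\dot S_{YY}=0,\qquad\dot S_{XY}=gS_{XY},\qquad\dot S_{XX}=2\operatorname{Re}(g)\,S_{XX}.$$
It follows that $\dot I=0$. By Lemma 1, $\operatorname{Re}g$ is constant on the circle.

The function $g=\dot S_{XY}/S_{XY}$ is bounded on the circle and has real Fourier coefficients $g_t$. We have $\dot q(\xi)=\sum_ta_t(g*x^\xi)_t$. For fixed $a$, the sequence $x^\xi$ ranges over a dense subset of $\ell^2$ as $b$ varies, because $S_{XY}\ne0$ almost everywhere. So (5) remains true with $x^\xi$ replaced by any $x\in\ell^2$.

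Take $x$ to be the unit impulse at time $0$, and $a$ the unit impulse at time $t$. With $e_s=0$ outside $\{1,\dots,k\}$, we obtain
$$|g_t-e_t|\le K\sum_{s<t}\rho^{t-s}|e_s|.$$
Let $h\ge1$ be the first index with $e_h\ne0$. Then $g_t=0$ for $t<h$, and $g_h=e_h$. The $h$-th Fourier coefficient of $2\operatorname{Re}g$ is $g_h+g_{-h}=e_h\ne0$. This contradicts the constancy of $\operatorname{Re}g$.

It remains to pass to finitely many $j$. The linear forms $\dot\omega\mapsto\dot q(\xi_j)$ have a common kernel, which is already cut out by the first $J_0$ of them, for some $J_0$. Suppose the lemma fails. Then for each $J\ge J_0$ there are a unit vector $e^J$ and a direction $\dot\omega^J$, orthogonal to this kernel, that satisfy (5) for $j\le J$ up to an error $1/J$. The inequalities for $j\le J_0$ bound $\dot\omega^J$. A convergent subsequence of $(e^J,\dot\omega^J)$ has a limit that satisfies (5) for all $j$, which is impossible. ∎

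### Proof of Lemma 3

It suffices to treat one $\xi=(a,b)$. Write $Z=Z^\xi$, $\ell=\ell_e(\xi)$ and $\kappa=\kappa_e(\xi)$. For a path $x$ define
$$D_\pm(x)=\sum_ta_t(e(L)x)_t\ \pm\ \sum_t|a_t|\Big(1+K\sum_{s<t}\rho^{t-s}|(e(L)x)_s|\Big),$$
and put
$$F_\pm(\epsilon)=R^{-2}\log E\exp\big(RZ+R\epsilon D_\pm(X)\big).$$
Let $\hat F_\pm$ be the same expression with the expectation replaced by the average over the time shifts used in $\hat q_R$. By the definition of the box, every $x'\in\mathcal N_{\epsilon e}(X)$ satisfies
$$\hat F_-(\epsilon)\le\hat q_R(\xi;x',Y)\le\hat F_+(\epsilon),\qquad\hat F_\pm(0)=\hat q_R(\xi;X,Y).\tag{6}$$

*Population bound.* Tilting the Gaussian law by $e^{RZ}$ shifts $X$ by $Rx^\xi$. Hence
$$F_\pm(\epsilon)-F_\pm(0)=R^{-2}\log E\exp\big(R\epsilon\,D_\pm(X+Rx^\xi)\big).$$
By the triangle inequality there are summable weights $c_s\ge0$, independent of $e$ and $R$, such that $\bar D=\|a\|_1+\sum_sc_s|X_s|$ satisfies
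$$|D_\pm(X)|\le\bar D,\qquad|D_\pm(X+Rx^\xi)-R(\ell\pm\kappa)|\le\bar D.$$
Put $c=\sum_sc_s$. By convexity and stationarity, for all $\lambda\ge0$,
$$\log Ee^{\lambda\bar D}\le\lambda\|a\|_1+\log Ee^{\lambda c|X_0|}\le C(\lambda+\lambda^2).$$
Jensen's inequality also gives $\log Ee^{-\lambda\bar D}\ge-\log Ee^{\lambda\bar D}$. With $\lambda=R\epsilon$ we conclude that
$$|F_\pm(\epsilon)-F_\pm(0)-\epsilon(\ell\pm\kappa)|\le C(\epsilon/R+\epsilon^2),\tag{7}$$
where $C$ does not depend on $R$, $e$ or $\epsilon$.

*Empirical bound.* We use the uniform ergodic theorem (Ranga Rao, 1962): averages of a stationary ergodic sequence of random continuous functions on a compact set converge uniformly, almost surely, if the supremum norm is integrable.

Fix $R$. The derivative $\hat F_\pm'(\epsilon)$ is a ratio of two such averages, with $(\epsilon,e)$ ranging over $[0,1]$ times the unit sphere. Both integrands are dominated by the integrable variable $(1+\bar D)e^{R|Z|+R\bar D}$, and the limit of the denominator is continuous and positive. So $\hat F'_\pm\to F'_\pm$ uniformly. With probability tending to one, therefore, for all $\epsilon\le1$ and all $e$,
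$$\big|(\hat F_\pm(\epsilon)-\hat F_\pm(0))-(F_\pm(\epsilon)-F_\pm(0))\big|\le\epsilon/R.$$
Together with (6) and (7), this proves the first assertion.

Finally, let $Z_t$ be the shift of $Z$ by $t$. Then $Ee^{RZ}=e^{R^2q_\omega(\xi)}$ and
$$\operatorname{Cov}(e^{RZ_0},e^{RZ_t})=e^{2R^2q_\omega(\xi)}\big(e^{R^2\operatorname{Cov}(Z_0,Z_t)}-1\big).$$
By stability this decays geometrically in $|t|$. The average of $e^{RZ_t}$ thus has variance $O(1/T)$, and taking logarithms gives $E_T=O_P(T^{-1/2})$. ∎
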